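# A Short Proof of the Model Selection Guarantee for Inverse Reinforcement Learning via Correlated Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse reinforcement learning (IRL) needs a model for the reward. Qu, He, Duan and Chen select this model by structural risk minimization (SRM) and state a learning guarantee. This paper gives a short proof, consisting of one contraction step and the bounded differences inequality. For a scalar policy parameter, it yields the full guarantee with smaller constants. For a vector parameter the original proof has a gap, and the guarantee can fail in a non-Euclidean norm. In the Euclidean norm, we obtain the stated SRM bound in every dimension once the penalty weight is raised from 2 to 3.57. For norm-bounded linear reward classes the weight 2 can be kept. Whether it can be kept for arbitrary classes with a vector parameter is not settled here.

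## I. Introduction

IRL infers a reward function from the behavior of an expert. A small class of candidate rewards may be unable to explain that behavior, while a large one may explain it by accident. Qu, He, Duan and Chen [1] balance the two effects by minimizing a policy gradient loss plus a Rademacher penalty. Their main result [1, Theorem 2] bounds the risk within each class and the risk of the selected reward.

Rademacher penalties go back to Koltchinskii [2] and to Bartlett, Boucheron and Lugosi [3]. The argument in [1] follows the route of the textbook [4], which [5] adapts to nonlinear dynamics. That route concentrates the uniform deviation and the complexity separately, uses uniform bounds in both directions, and splits the final error in two.

A second ingredient passes from losses to rewards. For scalar arguments this is the contraction principle [6]. Meir and Zhang [7] prove it by replacing one summand at a time, and Maurer [8] extends their method to vectors. Applied coordinate by coordinate, however, Maurer's inequality introduces a dependence on the dimension that the penalty of [1] does not have.

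This paper shortens the first ingredient and repairs the second.

- We remove the loss and the policy scores in a single contraction, using signs that are correlated within each trajectory.
- We prove the SRM bound in three inequalities, with no two-sided uniform bound. For a scalar parameter this gives all of [1, Theorem 2]. For a vector parameter we fall short of it by a factor below 1.783 in the penalty weight.
- We remove this factor for linear weighted sums, and show by examples that some conventions left implicit in [1] cannot be dropped.

The tools are classical. The replacement step is that of [7], [8]. The correlated signs express Grothendieck's theorem in its absolutely summing form [9], and their construction is Krivine's [10]. Concentrating the deviation minus the penalty, and treating the comparator without a uniform bound, are ideas from [2], [3]. The contribution is their combination.

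Section II fixes the setting, and Section III states the results. Section IV gives the examples and Section V concludes. The main proof occupies Appendices A and B.

## II. Preliminaries and Problem of Interest

### A. IRL with a Policy Gradient Risk

A demonstration $\mathcal T=\{\tau^i\}_{i=1}^M$ consists of i.i.d. trajectories of a policy with a fixed parameter $\theta\in\mathbb R^d$. For a trajectory $\tau$, write $z_k=(s_k,a_k)$, and let $g_t=\nabla_\theta\ln\pi(a_t;s_t,\theta)$ be the score at time $t$. With discount $\gamma\in[0,1)$, the loss of a reward $r$ is
$$
h_r(\tau)=l\Big(\sum_{t=1}^T g_tQ_t(r)\Big),\qquad Q_t(r)=\sum_{k=t}^T\gamma^{k-t}r(z_k).
$$
Its risk is $\epsilon(r)=\mathbb E h_r(\tau)$, and its empirical risk is $\hat\epsilon(r)=\frac1M\sum_i h_r(\tau^i)$. The candidate classes are $\mathcal F_1,\dots,\mathcal F_C$. A superscript $i$ refers to $\tau^i$, and $\sum_{t\le k}$ runs over $1\le t\le k\le T$. Suprema are assumed measurable.

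**Assumption 1.** The loss $l$ is nonnegative, vanishes at $0$, and is $L$-Lipschitz in the Euclidean norm.

**Assumption 2.** The scores satisfy $\|g_t\|\le G_t$. The classes are clipped before selection, so that $|r|\le B$.

These assumptions spell out the conventions used in the proof in [1]. That proof applies a theorem on nonnegative losses, uses $\|\nabla_\theta\ln\pi_t\|$ as a uniform bound, and compares clipped objectives. The assumptions give
$$
0\le h_r\le K:=LB\sum_{t\le k}\gamma^{k-t}G_t .
$$
We write $\Delta(\delta)=K\sqrt{\log(1/\delta)/(2M)}$.

### B. Rademacher Penalty

Let $\sigma_1,\dots,\sigma_M$ be independent fair signs, and let $\tilde g_t=\max_i\|g_t^i\|$. The empirical Rademacher complexity of the $j$-th loss class and the penalty of [1] are, respectively,
$$
V_j=\mathbb E_\sigma\sup_{r\in\mathcal F_j}\frac1M\sum_i\sigma_ih_r(\tau^i),
$$
$$
R_j=L\sum_{t\le k}\gamma^{k-t}\,\tilde g_t\;\mathbb E_\sigma\sup_{r\in\mathcal F_j}\frac1M\sum_i\sigma_ir(z_k^i).
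$$
Both are nonnegative by Jensen's inequality.

**Problem 1.** For a weight $\lambda>0$, let $(\hat\jmath,\hat r)$ minimize $\hat\epsilon(r)+\lambda R_j$ over $1\le j\le C$ and $r\in\mathcal F_j$. Bound $\epsilon(\hat r)$.

Theorem 2 of [1] takes $\lambda=2$. It asserts that each of the following holds with probability at least $1-\delta$:
$$
\epsilon(r)\le\hat\epsilon(r)+2R_j+3\Delta(\delta/4)\qquad(r\in\mathcal F_j),\tag{1}
$$
$$
\epsilon(\hat r)\le\inf_{j,\;r\in\mathcal F_j}\big(\epsilon(r)+4R_j\big)+3\Delta\Big(\frac{\delta}{4(C+1)}\Big).\tag{2}
$$
As in its proof in [1], inequality (1) concerns one class at a time.

### C. Bounded Differences

**Theorem 1** (McDiarmid [11]). *Let $f$ be a function of $M$ independent variables that changes by at most $c/M$ when one variable is changed. Then, with probability at least $1-\delta$,*
$$
f\le\mathbb Ef+c\sqrt{\log(1/\delta)/(2M)}.
$$

## III. SRM Guarantee for IRL

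### A. Complexity Bound Based on Correlated Signs

Set
$$
\kappa=1\quad\text{if }d=1,\qquad \kappa=\frac{\pi}{2\ln(1+\sqrt2)}<1.783\quad\text{if }d\ge2 .
$$

**Lemma 1.** *For every demonstration and every $j$, we have $V_j\le\kappa R_j$.*

*Proof.* Deferred to Appendix A. ∎

**Remark 1.** Lemma 1 of [1] states this bound with $\kappa=1$ for all $d$. Its proof begins by replacing each score with its norm inside one supremum, which is not valid. Take $M=1$, $T=2$, $\gamma=0$, $l=|\cdot|$ and $(g_1,g_2)=(1,-1)$, with the class $\{0,r\}$ where $(r(z_1),r(z_2))=(1,-1)$. That step then reads $1\le0$.

### B. Learning Guarantee

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1]$.*

*(i) Uniform bound: For each $j$, with probability at least $1-\delta$, all $r\in\mathcal F_j$ satisfy*
$$
\epsilon(r)\le\hat\epsilon(r)+2\kappa R_j+2\Delta(\delta).
$$

*(ii) SRM bound: If $\lambda\ge2\kappa$, then with probability at least $1-\delta$,*
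$$
\epsilon(\hat r)\le\inf_{j,\;r\in\mathcal F_j}\big(\epsilon(r)+\lambda R_j\big)+3\Delta\Big(\frac{\delta}{2C}\Big).
$$

*Proof.* Deferred to Appendix B. ∎

For $d=1$ and $\lambda=2$, Theorem 2 implies both (1) and (2). It lowers the constant 3 in (1) to 2, halves the penalty in (2), and reduces both logarithms.

For $d\ge2$, it gives (2) exactly as written for any weight $\lambda\in[2\kappa,4]$, such as $\lambda=3.57$. It gives (1) uniformly over the class with $2\kappa R_j$ in place of $2R_j$. For each fixed $r$, inequality (1) holds unchanged, by Theorem 1 applied to $-\hat\epsilon(r)$. If the weight $\lambda=2$ is kept, Appendix B gives only the weaker bound
$$
\epsilon(\hat r)\le\kappa\inf_{j,\;r\in\mathcal F_j}\big(\epsilon(r)+2R_j\big)+(2+\kappa)\Delta\Big(\frac{\delta}{2C}\Big).\tag{3}
$$

**Remark 2.** The proof of (2) in [1] ends with the tail bound $4(C+1)\exp(-M\varepsilon^2/(18K^2))$. Solving for $\varepsilon$ gives the constant 6. Appendix B attains the stated constant 3, and it allows the best comparator to depend on the data through $R_j$.

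### C. Linear Weighted Sum Case

Suppose each $r\in\mathcal F_j$ has the form $\sum_p\omega_p^\top\phi_p^j$ with $\|\omega_p\|\le1$, and let $\Phi_p^j(k)\ge\max_i\|\phi_p^j(z_k^i)\|$. For such classes, [1] uses the explicit penalty
$$
P_j=\frac{L}{\sqrt M}\sum_{t\le k}\gamma^{k-t}\,\tilde g_t\sum_p\Phi_p^j(k).
$$
Here the original weight suffices in every dimension, provided $B$ is taken to be the reward bound supplied by the feature norms. For that choice of $B$, the next result implies [1, Theorem 3].

**Theorem 3.** *In addition to Assumptions 1 and 2, suppose that $\sum_p\Phi_p^j(k)\le B$ for all $j$, $k$ and all demonstrations. Let $\hat r$ minimize $\hat\epsilon(r)+2P_j$ over $j$ and $r\in\mathcal F_j$. Then, with probability at least $1-\delta$,*
$$
\epsilon(\hat r)\le\inf_{j,\;r\in\mathcal F_j}\big(\epsilon(r)+2P_j\big)+3\Delta\Big(\frac{\delta}{4C}\Big).
$$

*Proof.* Deferred to Appendix C. ∎

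## IV. Examples

The statement in [1] does not specify the norm or the sign of the loss, and it clips after selection. This section shows that (2) can fail on each count. All three examples have $B=L=1$, actions $a=\pm1$, and the policy $\pi(a;s,\theta)\propto\exp(a\,\theta^\top\varphi(s))$ at $\theta=0$. The score is then $a\varphi(s)$.

**Example 1 (the norm).** This construction adapts the unseen-coordinate examples of [12], [13]. Use the maximum norm throughout, with $l=\|\cdot\|_\infty$, $\gamma=0$ and $d=T=4^M$. Let $H$ be a $T\times T$ Hadamard matrix, so that its entries are $\pm1$ and $HH^\top=TI$. The state at time $t$ is $(y,t)$, where $y$ is drawn once, uniformly from $\{0,1\}^T$. Put
$$
\varphi(y,t)=(y_pH_{pt})_{p=1}^T,\qquad r_q((y,t),a)=aH_{qt},
$$
and take $\mathcal F_1=\{r_1,\dots,r_T\}$ and $\mathcal F_2=\{r_1/2\}$.

Orthogonality gives $h_{r_q}=Ty_q$. The risk is therefore $T/2$ throughout $\mathcal F_1$ and $T/4$ on $\mathcal F_2$. Also $K=T$, $R_2=0$ and $R_1\le T\,\mathbb E|\sum_i\sigma_i|/M\le T/\sqrt M$.

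With probability $1-(1-2^{-M})^T\to1$, some coordinate $y_q$ vanishes in all $M$ trajectories, and then $\hat\epsilon(r_q)=0$. Meanwhile $\hat\epsilon(r_1/2)/T\to1/4$ in probability. So, with probability tending to one, SRM selects $\mathcal F_1$ and has risk $T/2$. The right side of (2) is only $T/4+O(T/\sqrt M)$. Any proof for vector parameters must therefore use a special property of the norm.

**Example 2 (a signed loss).** Take $T=d=1$, $\varphi=1$ and $l(x)=x$. Let $s_1=\pm1$ have mean $\mu=5/\sqrt M$. The two classes are the singletons $\{as\}$ and $\{-as\}$, with risks $\pm\mu$ and zero penalties.

SRM has excess risk $2\mu$ whenever the sample mean of $s_1$ is negative. The probability of this event tends to the standard normal tail at 5, which exceeds $10^{-7}$. For $\delta=12e^{-20}<10^{-7}$, however, (2) allows an excess of only $3\sqrt{2/5}\,\mu<2\mu$.

**Example 3 (clipping after selection).** Take $T=d=1$, $\varphi=1$ and $l=|\cdot|$, and let $s_1$ lie in a set $A$ with probability $1/10$. The two classes are $\{10\cdot\mathbf 1_A\}$ and $\{1/2\}$. Their unclipped risks are $1$ and $1/2$, so the second is selected with probability tending to one. Their clipped risks are $1/10$ and $1/2$, which contradicts (2) for large $M$.

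## V. Conclusion

The SRM guarantee for IRL follows from one contraction and bounded differences. The argument proves the full guarantee of [1], with better constants, for scalar policy parameters. For Euclidean vector parameters it needs the weight $2\kappa<3.57$ in general, and the original weight 2 for norm-bounded linear classes. We neither prove nor refute the uniform version of (1), or (2) with weight 2, for arbitrary classes when $d\ge2$.

## Appendix A. Proof of Lemma 1

*The signs.* We claim that for any $v_1,\dots,v_T$ in the unit ball of $\mathbb R^d$, there is a random $\xi\in\{\pm1\}^T$, with the same law as $-\xi$, such that
$$
\Big\|\sum_tc_tv_t\Big\|\le\kappa\,\mathbb E\Big|\sum_tc_t\xi_t\Big|\qquad\text{for all }c\in\mathbb R^T.\tag{4}
$$

For $d=1$, take signs with means $v_t$ and multiply them all by one independent fair sign. Then (4) is Jensen's inequality.

For $d\ge2$, we use Krivine's construction. Append a coordinate to each $v_t$ to make it a unit vector; this cannot decrease the left side of (4). Let $b=\ln(1+\sqrt2)$, so that $\sinh b=1$. For a unit vector $x$, set
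$$
A_\pm(x)=\bigoplus_{n\ge0}(\pm1)^n\sqrt{\frac{b^{2n+1}}{(2n+1)!}}\;x^{\otimes(2n+1)}.
$$
These are unit vectors in a Hilbert space, and $\langle A_-(u),A_+(x)\rangle=\sin(b\langle u,x\rangle)$.

Let $W$ be the centered Gaussian process on that space whose covariance is the inner product, and put $\xi_t=\operatorname{sign}W(A_+(v_t))$. For jointly Gaussian standard normal variables with correlation $\rho$, the product of the signs has mean $\frac2\pi\arcsin\rho$. Since $b<\pi/2$, every unit vector $u$ satisfies
$$
\mathbb E\big[\xi_t\operatorname{sign}W(A_-(u))\big]=\frac{2b}{\pi}\langle u,v_t\rangle=\frac{\langle u,v_t\rangle}{\kappa}.
$$
Multiplying by $c_t$ and summing gives $\langle u,\sum_tc_tv_t\rangle\le\kappa\,\mathbb E|\sum_tc_t\xi_t|$. Maximizing over $u$ proves (4).

*The contraction.* Fix the demonstration; all suprema are over $\mathcal F_j$. For each $i$, draw $\xi^i$ as above for the vectors $v_t=g_t^i/\tilde g_t$, with $v_t=0$ if $\tilde g_t=0$. Make these draws independent of each other and of $\sigma$. Put
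$$
X_i(r)=\kappa L\sum_t\tilde g_t\,\xi_t^i\,Q_t^i(r).
$$
The random function $X_i$ has the same law as $-X_i$. By the Lipschitz property and (4),
$$
h_r(\tau^i)-h_{r'}(\tau^i)\le\mathbb E|X_i(r)-X_i(r')|.\tag{5}
$$
Hence, for every bounded function $\psi$ on $\mathcal F_j$,
$$
\begin{aligned}
2\,\mathbb E\sup_r\big[\psi(r)+\sigma_ih_r(\tau^i)\big]
&=\sup_{r,r'}\big[\psi(r)+\psi(r')+h_r(\tau^i)-h_{r'}(\tau^i)\big]\\
&\le\mathbb E\sup_{r,r'}\big[\psi(r)+\psi(r')+|X_i(r)-X_i(r')|\big]\\
&=2\,\mathbb E\sup_r\big[\psi(r)+X_i(r)\big].
\end{aligned}
$$
In the last step, exchanging $r$ and $r'$ removes the absolute value, and the symmetry of $X_i$ makes the two resulting expectations equal.

Apply this for $i=1,\dots,M$ in turn, conditioning on the other summands and taking $\psi$ to be their sum. We obtain
$$
MV_j\le\mathbb E\sup_r\sum_iX_i(r).\tag{6}
$$
The right side is at most
$$
\kappa L\sum_{t\le k}\gamma^{k-t}\,\tilde g_t\;\mathbb E\sup_r\sum_i\xi_t^i\,r(z_k^i).
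$$
This equals $\kappa MR_j$, because for each fixed $t$ the signs $\xi_t^1,\dots,\xi_t^M$ are independent and fair. ∎

## Appendix B. Proof of Theorem 2

(i) Let $U_j=\sup_{r\in\mathcal F_j}(\epsilon(r)-\hat\epsilon(r))$, and let $\{\bar\tau^i\}$ be an independent copy of the demonstration. By Jensen's inequality and the exchangeability of each pair $(\tau^i,\bar\tau^i)$,
$$
\mathbb EU_j\le\mathbb E\sup_{r\in\mathcal F_j}\frac1M\sum_i\sigma_i\big(h_r(\bar\tau^i)-h_r(\tau^i)\big)\le2\,\mathbb EV_j.\tag{7}
$$

Fix $i$. Define $U_j'$ and $V_j'$ by replacing $h_r(\tau^i)$ with $0$ in $U_j$ and $V_j$, so that neither depends on $\tau^i$. Then
$$
-\frac KM\le U_j-U_j'\le0,\qquad 0\le V_j-V_j'\le\frac K{2M}.\tag{8}
$$
The first pair follows from $0\le h_r\le K$. In the second pair, the lower bound is Jensen's inequality in $\sigma_i$, and the upper bound follows from $\sigma_ih_r\le K\mathbf 1\{\sigma_i=1\}$.

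Thus $U_j-2V_j$ has nonpositive mean, and it stays in an interval of length $2K/M$ as $\tau^i$ varies. Theorem 1 gives $U_j\le2V_j+2\Delta(\delta)$ with probability at least $1-\delta$. Lemma 1 now gives (i).

(ii) Put $\Delta=\Delta(\delta/(2C))$. The variable $\inf_{\mathcal F_j}\hat\epsilon$ has mean at most $\inf_{\mathcal F_j}\epsilon$, and it changes by at most $K/M$ with one trajectory. By Theorem 1, part (i) and a union bound over $2C$ events, with probability at least $1-\delta$,
$$
\inf_{\mathcal F_j}\hat\epsilon\le\inf_{\mathcal F_j}\epsilon+\Delta\quad\text{and}\quad U_j\le2\kappa R_j+2\Delta\qquad\text{for all }j.
$$
On this event, for every $j$,
$$
\begin{aligned}
\epsilon(\hat r)&\le\hat\epsilon(\hat r)+\lambda R_{\hat\jmath}+2\Delta\\
&\le\inf_{\mathcal F_j}\hat\epsilon+\lambda R_j+2\Delta\\
&\le\inf_{\mathcal F_j}\epsilon+\lambda R_j+3\Delta .
\end{aligned}\tag{9}
$$
This proves (ii). ∎

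For (3), use $\hat\epsilon\ge0$ to start the same chain from $\epsilon(\hat r)\le\kappa\big(\hat\epsilon(\hat r)+2R_{\hat\jmath}\big)+2\Delta$.

## Appendix C. Proof of Theorem 3

Let $c=\sqrt{\pi/2}$, and let $w_1,\dots,w_M$ be independent standard Gaussian vectors in $\mathbb R^d$. Since $c\,\mathbb E|\langle w_i,x\rangle|=\|x\|$, the symmetric random functions
$$
X_i(r)=cL\sum_t\langle w_i,g_t^i\rangle Q_t^i(r)
$$
satisfy (5), and hence (6). Therefore
$$
MV_j\le cL\sum_{t\le k}\gamma^{k-t}\sum_p\mathbb E\Big\|\sum_i\langle w_i,g_t^i\rangle\,\phi_p^j(z_k^i)\Big\|\le cMP_j,
$$
because the second moment of each norm is at most $M\tilde g_t^2\,\Phi_p^j(k)^2$. The condition on $B$ also gives $P_j\le K/\sqrt M$.

By (7), the variable $U_j-(2/c)V_j$ has mean at most $(2-2/c)\,\mathbb EV_j\le2(c-1)K/\sqrt M$. By (8), it changes by at most $(1+1/c)K/M$ with one trajectory. Put $\Delta=\Delta(\delta/(2C))$. Theorem 1 gives, with probability at least $1-\delta/(2C)$,
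$$
U_j\le2P_j+\frac{2(c-1)K}{\sqrt M}+\Big(1+\frac1c\Big)\Delta .
$$
The union bound and the chain (9) now give the claimed inequality with remainder
$$
\frac K{\sqrt{2M}}\Big[\Big(2+\frac1c\Big)\sqrt{\log\frac{2C}\delta}+2\sqrt2\,(c-1)\Big].
$$
Since $(2+1/c)^2+8(c-1)^2/\log2<8.6<9$, the Cauchy–Schwarz inequality bounds the bracket by $3\sqrt{\log(2C/\delta)+\log2}$. The remainder is therefore at most $3\Delta(\delta/(4C))$. ∎

## References

[1] C. Qu, J. He, X. Duan, and J. Chen, "Model selection for inverse reinforcement learning via structural risk minimization," arXiv:2312.16566.

[2] V. Koltchinskii, "Rademacher penalties and structural risk minimization," *IEEE Transactions on Information Theory*, vol. 47, 2001.

[3] P. L. Bartlett, S. Boucheron, and G. Lugosi, "Model selection and error estimation," *Machine Learning*, vol. 48, 2002.

[4] M. Mohri, A. Rostamizadeh, and A. Talwalkar, *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

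[5] C. Stamouli, E. Chatzipantazis, and G. J. Pappas, "Structural risk minimization for learning nonlinear dynamics," arXiv:2309.16527.

[6] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[7] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *Journal of Machine Learning Research*, vol. 4, 2003.

[8] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Algorithmic Learning Theory*, 2016. arXiv:1605.00251.

[9] J. Lindenstrauss and A. Pełczyński, "Absolutely summing operators in $\mathcal L_p$-spaces and their applications," *Studia Mathematica*, vol. 29, 1968.

[10] J.-L. Krivine, "Sur la constante de Grothendieck," *C. R. Acad. Sci. Paris*, vol. 284, 1977.

[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.

[12] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," in *Conference on Learning Theory*, 2009.

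[13] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *Advances in Neural Information Processing Systems*, 2016. arXiv:1608.04414.
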